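# Bounded conditionally positive definite kernels: exponential worst-case cost of interpolation, application to inertia and to Nyström approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auffray and Barbillon (2009) attached a semi-Hilbert space and an optimal interpolator to every $\mathcal P$-conditionally positive definite kernel $K$, thereby extending the theory of positive kernels. We show that the cost of interpolation does not extend in the same way. Assume that $|K|\le1$ and that $\mathcal P$ is spanned by $n$ bounded functions. For positive $K$, the optimal squared uniform error on the unit ball is at most $4$ with $2n-1$ points. For conditionally positive definite $K$, no number of points guarantees a level $v\le2$ in the worst case. The number needed to guarantee a fixed level $v>2$ lies between $\beta^{n-1}$ and $(e\beta/2)^{n+o(n)}$, where $\beta=(v-1)/\sqrt{v(v-2)}$.

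As an application, Alon's bound on the rank of a perturbed identity matrix holds, for symmetric matrices, for the number of positive eigenvalues alone. So does the first Kabatiansky–Levenshtein exponent. We also show that the same number of points governs the worst-case comparison of Nyström approximation with the best entrywise approximation of rank $n$.

**Keywords:** conditionally positive definite kernel, interpolation, kriging, inertia, spherical codes, Nyström approximation.

## 1 Introduction

Conditionally positive definite kernels are used in spline approximation, geostatistics and computer experiments. Auffray and Barbillon [2] treat them in full generality: the domain $E$ is any set and the null space $\mathcal P$ is any finite-dimensional space of functions. They obtain a reproducing semi-Hilbert space, an interpolator of minimal semi-norm, and a pointwise error estimate, all in the same form as in the positive case.

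We ask how many points are needed, at this level of generality, to control that error. Throughout the introduction, $|K|\le1$ and $\mathcal P$ is spanned by $n$ bounded functions. We write $W_X(x)$ for the largest squared error at $x$, over the unit ball, of interpolation on the design $X$. For positive kernels, the argument of Neumayer and T. Ullrich [12] gives the following (see Remark 3.1).

**Theorem 1.1 (positive case).** *If $K$ is positive and $m\ge n$, then*
$$\inf_{|X|\le m}\ \sup_{x\in E}W_X(x)\le\Big(\frac{m+1}{m-n+1}\Big)^2 .$$

Two remarks put this statement in context.

First, the proof bounds the trace of a compression of the kernel matrix by the trace of the whole matrix. This requires positivity.

Secondly, without positivity one still has the classical estimate $W_X\le(1+\Lambda)^2$, where $\Lambda$ is the Lebesgue constant of a scheme reproducing $\mathcal P$ from $X$ (see [15, Chapter 11]). Combined with Barvinok's small norming sets [5], it reaches a level $v\in(9,n)$ with $\exp(O(nv^{-1}\log v))$ points. It gives nothing below $v=4$. This is the best earlier bound for large designs that we know of.

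Let $m(n,v)$ be the least design size which guarantees the level $v$ for all $\mathcal P$-conditionally positive definite kernels and all $\mathcal P$ as above. Our main result, Theorem 4.1, says the following.

- The number $m(n,v)$ is finite exactly when $v>2$.
- For each fixed $v>2$ it is exponential in $n$, and the base is determined within a factor $e/2$. For instance, the size $2n-1$ given by Theorem 1.1 for $v=4$ becomes a size between $1.06^n$ and $1.15^n$ for large $n$.
- For all $n\ge1$ and $v\ge10$,
$$\exp\Big(\frac{n-1}{2v^2}\Big)\le m(n,v)\le v^{\,3+32n/v^2}.$$

The lower bounds come from classical spherical codes. Most of the work goes into showing that no kernel is much worse than these examples. This requires a bound of coding type for matrices whose positive index is small but whose rank is unrestricted. The usual proofs for codes [8] and for perturbed identity matrices [1, 11] use positivity or low rank, and neither is available here.

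Section 2 fixes the notation. Section 3 reduces the problem to bilinear forms on $m+1$ points. Section 4 states and proves the main result, and gives a stationary example on the circle. Sections 5 and 6 contain the applications to inertia and to Nyström approximation.

## 2 First definitions and notation

We use the following notation.

- $E$ is a nonempty set, $\mathcal P$ is a finite-dimensional space of real functions on $E$, and $K$ is a real symmetric kernel on $E$.
- $\mathcal M_{\mathcal P}$ is the space of finitely supported measures $\mu=\sum\mu_x\delta_x$ which annihilate $\mathcal P$.
- $\langle\mu,\nu\rangle_K=\sum\mu_x\nu_yK(x,y)$, and $\mathcal F_{K,\mathcal P}=\{\sum\mu_yK(\cdot,y):\mu\in\mathcal M_{\mathcal P}\}$.
- For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}AB$, $A\circ B$ is the entrywise product, and $\preceq$ is the semidefinite order.

The kernel is *$\mathcal P$-conditionally positive* if $\langle\mu,\mu\rangle_K\ge0$ on $\mathcal M_{\mathcal P}$. Following [2], it is *$\mathcal P$-conditionally positive definite* if moreover $\mathcal P\cap\mathcal F_{K,\mathcal P}=\{0\}$. The definition used for native spaces [15] asks that $\langle\mu,\mu\rangle_K>0$ for all nonzero $\mu\in\mathcal M_{\mathcal P}$. It is stronger [2, Section 4.1].

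### 2.1 Interpolation error

A *design* is a finite $\mathcal P$-unisolvent set $X\subset E$: the only element of $\mathcal P$ vanishing on $X$ is $0$. For a $\mathcal P$-conditionally positive kernel, set
$$W_X(x)=\min\Big\{\langle\mu,\mu\rangle_K:\ \mu=\delta_x-\sum_{z\in X}u_z\delta_z\in\mathcal M_{\mathcal P}\Big\}.\tag{2.1}$$
This is the kriging variance, or squared power function.

When $K$ is $\mathcal P$-conditionally positive definite, the space $\mathcal H_{K,\mathcal P}$ and the interpolator $S_{K,\mathcal P,X}$ of [2] satisfy
$$W_X(x)=\sup_{\|f\|_{\mathcal H_{K,\mathcal P}}\le1}|f(x)-S_{K,\mathcal P,X}(f)(x)|^2 .$$
Indeed, let $\Xi\subset X$ be a minimal unisolvent set. By [2, Propositions 4.2 and 5.2], the supremum is the squared distance from $K_x^\Xi$ to the span of the $K_z^\Xi$, $z\in X$. By the definition of $K^\Xi$, this is (2.1).

### 2.2 Worst case over kernels

**Definition 2.1.** A triple $(E,\mathcal P,K)$ is *$n$-admissible* if $\mathcal P$ consists of bounded functions, $\dim\mathcal P\le n$, $K$ is $\mathcal P$-conditionally positive, and $|K|\le1$. For $m\ge n\ge1$, set
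$$V(n,m)=\sup_{n\text{-admissible}}\ \inf_{|X|\le m}\ \sup_{x\in E}W_X(x),\qquad m(n,v)=\inf\{m\ge n:V(n,m)\le v\}.$$

Clearly $V(n,m)$ is nonincreasing in $m$. We shall see that it does not change if either notion of definiteness is imposed.

The boundedness of $\mathcal P$ cannot be dropped. Take $E=\{1,2,\dots\}$, the identity kernel, and $\mathcal P$ spanned by $x\mapsto x$. Then $W_X(x)=1+x^2/\sum_{z\in X}z^2$ outside $X$, which is unbounded for every design.

## 3 Finite bilinear forms induced by $K$

**Definition 3.1.** Let $N>n$ and $v>0$. An *$(n,N,v)$-obstruction* is a symmetric matrix $A\in[-1,1]^{N\times N}$, together with a subspace $M\subset\mathbb R^N$ of codimension at most $n$, such that
$$\mu^TA\mu\ge v\|\mu\|_\infty^2\qquad\text{for all }\mu\in M .$$

Fix a basis of $\mathcal P$. For a finite set $X$, let $K_X$ be the kernel matrix and $P_X$ the matrix of values of the basis. As in [2], put
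$$Q_X=\begin{pmatrix}K_X&P_X\\P_X^T&0\end{pmatrix}.$$

**Lemma 3.1.** *If $Q_X$ is invertible, then $X$ is a design and, for $x\notin X$,*
$$\det Q_{X\cup\{x\}}=W_X(x)\det Q_X .$$

**Proof.** The matrix $P_X$ has full column rank, so $X$ is a design. Let $k=(K(x,z))_{z\in X}$, let $p$ be the vector of values of the basis at $x$, and solve
$$K_Xu+P_Xb=k,\qquad P_X^Tu=p .$$
The measure $\mu=\delta_x-\sum u_z\delta_z$ lies in $\mathcal M_{\mathcal P}$. By the first equation, it is $K$-orthogonal to every element of $\mathcal M_{\mathcal P}$ supported in $X$. It therefore attains the minimum (2.1), and
$$W_X(x)=K(x,x)-2u^Tk+u^TK_Xu=K(x,x)-u^Tk-b^Tp .$$
This is the Schur complement of $Q_X$ in $Q_{X\cup\{x\}}$. □

The next proof applies to $Q_X$ the maximal volume and cofactor argument of [7, 12].

**Proposition 3.1.** *$V(n,m)$ is the supremum of the $v$ for which an $(n,m+1,v)$-obstruction exists.*

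**Proof.** Given an obstruction, take $E=\{1,\dots,m+1\}$, $K=A$ and $\mathcal P=M^\perp$. This triple is $n$-admissible, and it is definite in both senses of Section 2. A design with at most $m$ points omits some $x$. Every measure in (2.1) then has $\mu_x=1$, so $W_X(x)\ge v$.

Conversely, suppose that an $n$-admissible triple has $\sup_xW_X(x)>v>0$ for every design with at most $m$ points. For a minimal unisolvent set $\Xi$, the matrix $Q_\Xi$ is invertible. Adding points one at a time and using Lemma 3.1, we find that
$$\Omega=\sup_{|X|=m}|\det Q_X|>0 .$$
Moreover $\Omega<\infty$, since $K$ and the basis of $\mathcal P$ are bounded.

Fix $\theta\in(0,1)$. Choose $X$ with $|X|=m$ and $|\det Q_X|>\theta\Omega$, and then $x$ with $W_X(x)>v$. The set $Z=X\cup\{x\}$ has $m+1$ points, and $|\det Q_Z|>\theta v\Omega$. Put $M=\ker P_Z^T$.

For $z\in Z$, solve $K_Zc+P_Zb=e_z$, $P_Z^Tc=0$. Then $c\in M$, and $\mu^TK_Zc=\mu_z$ for every $\mu\in M$. In particular, by Cramer's rule,
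$$c^TK_Zc=c_z=\frac{\det Q_{Z\setminus\{z\}}}{\det Q_Z}\le\frac1{\theta v}.$$
The Cauchy–Schwarz inequality on $M$ gives $\theta v\,\mu_z^2\le\mu^TK_Z\mu$. So $(K_Z,M)$ is an $(n,m+1,\theta v)$-obstruction, and we let $\theta\to1$. □

Obstructions will be ruled out by testing them against positive matrices.

**Lemma 3.2.** *Let $(A,M)$ be an $(n,N,v)$-obstruction. Let $Y$ be symmetric with range in $M$, and let $\Delta$ be diagonal with $0\preceq Y\preceq\Delta$. Then*
$$v\,(\operatorname{tr}Y)^2\le\operatorname{tr}\Delta\cdot\langle A,Y\rangle .$$

**Proof.** If $\Delta_{xx}=0$, then row $x$ of $Y$ vanishes. Let $\Delta^+$ be the pseudo-inverse and $T=(\Delta^+)^{1/2}Y(\Delta^+)^{1/2}$. Since $0\preceq T\preceq I$,
$$Y-Y\Delta^+Y=\Delta^{1/2}(T-T^2)\Delta^{1/2}\succeq0 .$$
This matrix has range in $M$, so its inner product with $A$ is nonnegative. The columns $y_x$ of $Y$ lie in $M$. Summing over the $x$ with $\Delta_{xx}>0$, we obtain
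$$\langle A,Y\rangle\ge\sum_x\frac{y_x^TAy_x}{\Delta_{xx}}\ge v\sum_x\frac{Y_{xx}^2}{\Delta_{xx}} .$$
The Cauchy–Schwarz inequality concludes the proof. □

**Remark 3.1.** If $K$ is positive, so is the matrix $A=K_Z$ produced by Proposition 3.1. Take $\Delta=I$, and let $Y$ be the orthogonal projector on $M$. Then $v(N-n)^2\le N\operatorname{tr}A\le N^2$, which is Theorem 1.1.

## 4 Size of designs in the conditionally positive case

### 4.1 Main result

For $v>2$, put
$$\beta=\frac{v-1}{\sqrt{v(v-2)}},\qquad\varphi(\beta)=\frac{\beta+1}2\log\frac{\beta+1}2-\frac{\beta-1}2\log\frac{\beta-1}2 .$$

**Theorem 4.1.**

1. *For every $n\ge1$, $m(n,v)$ is finite if and only if $v>2$.*
2. *For every $n\ge1$ and $v>2$, $\ m(n,v)\ge\beta^{\,n-1}$.*
3. *For every fixed $v>2$,*
$$\limsup_{n\to\infty}\frac1n\log m(n,v)\le\varphi(\beta)\le\log\frac{e\beta}2 .$$
4. *For every $n\ge1$ and $v\ge10$,*
$$\exp\Big(\frac{n-1}{2v^2}\Big)\le m(n,v)\le v^{\,3+32n/v^2}.$$

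The number $\varphi(\beta)$ is the exponent in the first bound of Kabatiansky and Levenshtein [8] for spherical codes of angle $\arccos\frac1{v-1}$. All the upper bounds follow from one finite inequality.

**Proposition 4.1.** *Let $n,s,L\ge1$ be integers, and set*
$$\rho=\sqrt{\frac s{n+s}},\qquad\kappa=\frac{1+\rho^2+1/L}{2\rho},\qquad D=\binom{n+s+L-1}{n}.$$
*For every integer $N>\kappa D$,*
$$V(n,N-1)\le\frac{1+\kappa}{(1-\kappa D/N)^2}.$$

Note that $\kappa\ge1$ and $D\ge n+1$, so that $N-1\ge n$.

### 4.2 Lower bounds

**Lemma 4.1.** *Let $\alpha>0$. Let $B$ be a symmetric matrix of order $N$ with unit diagonal, off-diagonal entries in $[-\alpha,\alpha]$, and at most $n$ positive eigenvalues. Then $N\le m(n,v)$ for every $v<1+1/\alpha$.*

**Proof.** We may assume $N>n$. The matrix $A=(1+1/\alpha)I-B/\alpha$ has entries in $[-1,1]$. Let $M$ be spanned by the eigenvectors of $B$ with nonpositive eigenvalues. On $M$ we have $\mu^TA\mu\ge(1+1/\alpha)\|\mu\|_2^2$. By Proposition 3.1, $V(n,N-1)\ge1+1/\alpha>v$. □

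**Proof of point 2.** We use the classical covering argument for codes [13]. The case $n=1$ is trivial, so let $n\ge2$. Put $\alpha=1/(v-1)$, so that $1-\alpha^2=\beta^{-2}$.

Take a maximal family of unit vectors $b_1,\dots,b_N\in\mathbb R^n$ with $|b_i^Tb_j|<\alpha$ for $i\ne j$. It is finite by compactness. By maximality, the sets $\{b:|b^Tb_i|\ge\alpha\}$ cover the sphere.

For uniform $b$, the variable $1-(b^Tb_i)^2$ has density proportional to $y^{(n-3)/2}(1-y)^{-1/2}$ on $(0,1)$. The substitution $y=y_0t$ shows that it is at most $y_0$ with probability at most $y_0^{(n-1)/2}$. With $y_0=\beta^{-2}$ we get $N\ge\beta^{n-1}$.

The Gram matrix of the $b_i$ satisfies the hypotheses of Lemma 4.1 with some $\alpha'<\alpha$. Hence $m(n,v)\ge N$. □

The lower bound in point 4 follows, because
$$\log\beta=-\tfrac12\log\big(1-(v-1)^{-2}\big)\ge\frac1{2v^2}.$$

For the necessity in point 1, let $J$ be the all-ones matrix of order $N=m+1$. Take $A=2I-J$, and let $M$ be the space of vectors with zero sum. On $M$,
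$$\mu^TA\mu=2\|\mu\|_2^2\ge\frac{2N}{N-1}\|\mu\|_\infty^2 .$$
So $V(n,m)>2$ for all $m\ge n\ge1$.

### 4.3 Upper bounds: two lemmas

Let $p_1,\dots,p_n$ be real functions on $\{1,\dots,N\}$. Denote by $U_j$ the span of the monomials $p^a=p_1^{a_1}\cdots p_n^{a_n}$ of degree $|a|\le j$. Thus $U_0$ consists of the constants, and $\dim U_j\le\binom{n+j}n$.

The first lemma is a standard consequence of Macaulay's theory of Hilbert functions [10]. We include a proof.

**Lemma 4.2.** *For every nonempty $S\subset\{1,\dots,N\}$, the dimensions $D_j=\dim U_j|_S$ satisfy*
$$(j+1)D_{j+1}\le(n+j+1)D_j .$$

**Proof.** Order the exponents by degree, and then lexicographically. Call $a$ *standard* if $p^a|_S$ is not a linear combination of earlier monomials. Then $D_j$ counts the standard exponents of degree at most $j$. Multiplying a linear relation by $p_i$ shows that $a$ is standard whenever $a+e_i$ is.

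Let
$$O_j=\{(j-|a|,a):a\text{ standard},\ |a|\le j\}\subset\mathbb N^{n+1},$$
so that $|O_j|=D_j$. If $c\in O_{j+1}$ and $c_i\ge1$ for some $0\le i\le n$, then $c-e_i\in O_j$. Therefore
$$(j+1)D_{j+1}=\sum_{c\in O_{j+1}}\sum_{i=0}^nc_i\le\sum_{b\in O_j}\sum_{i=0}^n(b_i+1)=(n+j+1)D_j .\qquad\square$$

The second lemma is a form of the rescaling of Barthe [4] and Forster [6].

**Lemma 4.3.** *Let $U\subset\mathbb R^N$ be a subspace containing the constants, and let $\delta>\dim U/N$. There are a nonempty set $S\subset\{1,\dots,N\}$ and a positive function $w$ on $S$ such that the orthogonal projector of $\mathbb R^S$ on $w\,U|_S$ has all its diagonal entries at most $\delta$.*

**Proof.** Write $r(S)=\dim U|_S$. Choose a nonempty $S$ minimizing $\gamma=r(S)/|S|$. Then $\gamma<\delta$. Let $a_x\in\mathbb R^{r(S)}$, $x\in S$, be the rows of a matrix whose columns form a basis of $U|_S$. For $t\in\mathbb R^S$, put
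$$\psi(t)=\log\det\Big(\sum_{x\in S}e^{t_x}a_xa_x^T\Big)-\gamma\sum_{x\in S}t_x .$$

We first check that $\psi$ is bounded below. Given $t$, label $S$ as $\{1,\dots,k\}$ so that $t_1\ge\dots\ge t_k$. Select a basis $(a_x)_{x\in\mathcal I}$ greedily in this order. By the choice of $S$,
$$|\mathcal I\cap\{1,\dots,j\}|=r(\{1,\dots,j\})\ge\gamma j,$$
with equality for $j=k$. Summation by parts gives $\sum_{x\in\mathcal I}t_x\ge\gamma\sum_{x\in S}t_x$. Keeping only the terms indexed by $\mathcal I$ in the determinant, we get $\psi(t)\ge2\log|\det(a_x)_{x\in\mathcal I}|$. There are finitely many bases, so $\psi$ is bounded below.

The function $\psi(t)+(\delta-\gamma)\sqrt{1+\|t\|_2^2}$ therefore has a minimizer. At that point, every partial derivative of $\psi$ is at most $\delta-\gamma$. But $\partial\psi/\partial t_x+\gamma$ is the $x$-th diagonal entry of the projector associated with $w=e^{t/2}$. □

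### 4.4 Upper bounds: proof of Proposition 4.1

Multiplication by a linear function is block tridiagonal with respect to polynomial degree. This fact underlies the spectral approach to code bounds [3]. We use it here for a weighted counting measure on the obstruction itself, and we build a test matrix from two staircase sequences which never step down at the same place.

Let $(A,M)$ be an $(n,N,v)$-obstruction, and let $p_1,\dots,p_n$ span $M^\perp$. Fix $\delta$ with $D/N<\delta<1/\kappa$. Apply Lemma 4.3 to $U_{s+L-1}$, whose dimension is at most $D$, to obtain $S$ and $w$. All the matrices below are indexed by $S$, and are extended by zero when paired with $A$.

**Step 1: layers.** For $0\le i\le L$, let $H_i$ be the orthogonal projector on $w\,U_{s-1+i}|_S$, and let $R_i\ge1$ be its rank. We have
$$(H_L)_{xx}\le\delta,\qquad\rho^2R_{i+1}\le R_i\quad(0\le i<L).\tag{4.1}$$
The second inequality comes from Lemma 4.2, since $(s+i)/(n+s+i)\ge\rho^2$.

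The projectors
$$\Pi_0=H_0,\qquad\Pi_i=H_i-H_{i-1}\quad(1\le i\le L),\qquad\Pi_{L+1}=I-H_L$$
are mutually orthogonal and sum to $I$. Let $d_i$ be the rank of $\Pi_i$.

For $p\in M^\perp$ and $i<L$, multiplication by $p$ maps the range of $H_i$ into that of $H_{i+1}$. By symmetry,
$$\Pi_i\operatorname{diag}(p)\,\Pi_k=0\qquad\text{whenever }|i-k|\ge2 .\tag{4.2}$$

**Step 2: the test matrix.** Put $u_i=\rho^i$ for $0\le i\le L$, and $u_i=0$ for $i>L$. For $0\le i\le L+1$, define
$$(f_i,g_i)=\begin{cases}(u_i,\,u_{i+1})&\text{if $i$ is even},\\(u_{i+1},\,u_i)&\text{if $i$ is odd}.\end{cases}$$
Both sequences are nonnegative and nonincreasing. Moreover $g_i=g_{i+1}$ for even $i$, and $f_i=f_{i+1}$ for odd $i$. Set
$$F=\sum_if_i\Pi_i,\qquad G=\sum_ig_i\Pi_i,\qquad Y=\Delta-F\circ G,$$
where $\Delta$ is the diagonal part of $FG$.

For $\mu\in\mathbb R^S$, write $\Lambda=\operatorname{diag}(\mu)$. Expanding over the layers and symmetrizing in $(i,k)$, we get
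$$\mu^TY\mu=\operatorname{tr}(FG\Lambda^2)-\operatorname{tr}(F\Lambda G\Lambda)=\frac12\sum_{i,k}(f_i-f_k)(g_i-g_k)\,\|\Pi_i\Lambda\Pi_k\|_{\mathrm F}^2 .\tag{4.3}$$
Every term is nonnegative, so $Y\succeq0$.

Now let $\mu=p|_S$ with $p\in M^\perp$. The terms of (4.3) with $|i-k|\ge2$ vanish by (4.2). Those with $|i-k|\le1$ vanish because $f_i=f_k$ or $g_i=g_k$. Hence $Yp=0$, and the range of $Y$ lies in $M$.

Finally $F\circ G\succeq0$ by the Schur product theorem, so $Y\preceq\Delta$. Lemma 3.2 therefore applies.

**Step 3: comparison of two traces.** Put
$$\tau=\operatorname{tr}FG=\operatorname{tr}\Delta,\qquad\sigma=\tfrac12\operatorname{tr}(F^2+G^2),\qquad Z=\sum_{i<L}\rho^{2i}d_i>0 .$$
From the definition of $f_i$ and $g_i$,
$$\tau=\rho Z,\qquad2\sigma=(1+\rho^2)Z+\rho^{2L}d_L .$$
By (4.1), the sequence $\rho^{2i}R_i$ is nonincreasing, and $d_L\le(1-\rho^2)R_L$. Summation by parts gives
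$$Z\ge(1-\rho^2)\sum_{i<L}\rho^{2i}R_i\ge L(1-\rho^2)\rho^{2L}R_L\ge L\rho^{2L}d_L .$$
Consequently
$$\sigma\le\kappa\tau .\tag{4.4}$$

**Step 4: conclusion.** Since $f_{L+1}=0$, we have $F=H_LF$. The Cauchy–Schwarz inequality gives
$$F_{xx}^2\le(H_L)_{xx}(F^2)_{xx}\le\delta\,(F^2)_{xx},$$
and the same holds for $G$. Thus $\operatorname{tr}(F\circ G)\le\delta\sigma$. With (4.4), this yields
$$\operatorname{tr}Y\ge(1-\delta\kappa)\tau>0 .$$
On the other hand, the entries of $A$ lie in $[-1,1]$, so
$$\langle A,Y\rangle\le\operatorname{tr}Y+\sum_{x\ne y}|F_{xy}G_{xy}|\le\tau+\sigma\le(1+\kappa)\tau .$$
Lemma 3.2 now gives $v(1-\delta\kappa)^2\le1+\kappa$. Let $\delta$ decrease to $D/N$ and apply Proposition 3.1. □

### 4.5 Upper bounds: end of the proof of Theorem 4.1

*Point 1.* For fixed $n$, we have $\kappa\to1$ as $s,L\to\infty$. Letting $N\to\infty$ first, we obtain $\lim_{m\to\infty}V(n,m)\le2$. So $m(n,v)$ is finite for $v>2$.

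*Point 3.* Fix $t>(\beta-1)/2$. Take $s=\lceil tn\rceil$, $L=\lceil\sqrt n\,\rceil$ and $N=\lceil n\kappa D\rceil$. As $n\to\infty$,
$$\kappa\to\frac{1+2t}{2\sqrt{t(1+t)}}=\big(1-(1+2t)^{-2}\big)^{-1/2}<(1-\beta^{-2})^{-1/2}=v-1 .$$
For large $n$, Proposition 4.1 gives $V(n,N-1)\le(1+\kappa)(1-1/n)^{-2}<v$. By Stirling's formula,
$$\frac1n\log N\to(1+t)\log(1+t)-t\log t .$$
Letting $t$ decrease to $(\beta-1)/2$ gives the bound $\varphi(\beta)$. By concavity of the logarithm,
$$\varphi(\beta)=\int_{(\beta-1)/2}^{(\beta+1)/2}(1+\log y)\,dy\le1+\log\frac\beta2 .$$

*Point 4.* Take $L=1$, $s=\lceil16n/v^2\rceil$ and $N=\lceil4\kappa D\rceil$. Since $v\ge10$, we have $\rho^{-2}\le1+v^2/16\le0.0725\,v^2$. Hence
$$\kappa=\frac1\rho+\frac\rho2\le0.32\,v,\qquad D=\binom{n+s}s\le\Big(\frac e{\rho^2}\Big)^s\le\Big(\frac{v^2}5\Big)^s .$$
Proposition 4.1 gives $V(n,N-1)\le\frac{16}9(1+\kappa)\le v$. Finally,
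$$N-1<4\kappa D\le v^{2s+1}\le v^{\,3+32n/v^2}.\qquad\square$$

### 4.6 A stationary example

The examples of Section 4.2 live on finite sets. Exponentially large designs are also needed for smooth stationary kernels in one variable. The kernels below have finite-dimensional $\mathcal F_{K,\mathcal P}$ on an infinite domain. By [2, Section 4.1], they are admitted by the definition of Auffray and Barbillon but excluded by that of native spaces.

**Proposition 4.2.** *Let $n\ge2$ be even and let $m\ge n$. On the circle $\mathbb R/2\pi\mathbb Z$, there are a translation-invariant space $\mathcal P$ of trigonometric polynomials, of dimension at most $n$, and a trigonometric polynomial $k$ with $|k|\le1$, with the following properties. The kernel $K(x,y)=k(x-y)$ is $\mathcal P$-conditionally positive definite, and every design with at most $m$ points satisfies*
$$\sup_xW_X(x)\ge\frac18\sqrt{\frac n{\log(15m)}} .$$

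**Proof.** We use Maurey's empirical method. Draw $\ell_1,\dots,\ell_{n/2}$ independently and uniformly from $\{1,\dots,m\}$, and put
$$h(t)=\frac1m\sum_{\ell=1}^m\cos\ell t-\frac2n\sum_{i=1}^{n/2}\cos\ell_it,\qquad\eta=2\sqrt{\frac{\log(15m)}n}.$$
For fixed $t$, Hoeffding's inequality bounds the probability that $|h(t)|>\eta$ by $2e^{-n\eta^2/4}=2/(15m)$. So some draw has $|h|\le\eta$ at $7m$ equally spaced points. Bernstein's inequality then gives $\|h\|_\infty\le\eta+\frac\pi7\|h\|_\infty$, whence $\|h\|_\infty\le2\eta$.

Take $k=h/(2\eta)$, and let $\mathcal P$ be spanned by the functions $\cos\ell_ix$ and $\sin\ell_ix$. Put
$$\Phi(x)=m^{-1/2}(\cos\ell x,\sin\ell x)_{1\le\ell\le m}\in\mathbb R^{2m}.$$
For $\mu\in\mathcal M_{\mathcal P}$,
$$\langle\mu,\mu\rangle_K=\frac1{2\eta}\Big\|\sum_x\mu_x\Phi(x)\Big\|_2^2\ge0 .$$
The elements of $\mathcal F_{K,\mathcal P}$ contain none of the frequencies $\ell_i$, so $\mathcal P\cap\mathcal F_{K,\mathcal P}=\{0\}$.

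The vector $\Phi(x)$ has unit length, and the mean of $\Phi(x)\Phi(x)^T$ over the circle is $I/(2m)$. The mean squared distance from $\Phi(x)$ to the span of $\Phi(X)$ is therefore at least $1/2$. By (2.1), $\sup_xW_X(x)\ge1/(4\eta)$. □

## 5 Inertia of perturbed identity matrices

Alon [1] proved that a real matrix of order $N$ with unit diagonal and off-diagonal entries in $[-\alpha,\alpha]$ has rank at least $c\log N/(\alpha^2\log(1/\alpha))$, for $N^{-1/2}\le\alpha<1/2$. Milo [11] recently extended this to perturbed triangular matrices.

Both proofs pass to entrywise powers, which keep the rank under control. They do not keep the number of positive eigenvalues under control. For example, when $N>3$, the matrix $J-3I$ has one positive eigenvalue, while its entrywise square $J+3I$ is positive definite.

For positive eigenvalues, the classical trace argument, also used in [9], gives the lower bound $N/(1+N\alpha^2)$. This never exceeds $\alpha^{-2}$. Theorem 4.1 supplies the missing growth in $N$.

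**Theorem 5.1.** *Let $B$ be a real symmetric matrix of order $N$ with unit diagonal and off-diagonal entries in $[-\alpha,\alpha]$. Let $n$ be its number of positive eigenvalues.*

1. *If $N^{-1/2}\le\alpha\le1/10$, then*
$$n\ge\frac{\log N}{64\,\alpha^2\log(1/\alpha)} .$$
2. *For fixed $\alpha\in(0,1)$, uniformly in $B$ as $n\to\infty$,*
$$\log N\le\Big(\varphi\big((1-\alpha^2)^{-1/2}\big)+o(1)\Big)\,n .$$

**Proof.** Point 2 follows from Lemma 4.1 and point 3 of Theorem 4.1, by letting $v$ increase to $1+1/\alpha$.

For point 1, Lemma 4.1 with $v=1/\alpha$ and point 4 of Theorem 4.1 give
$$\log N\le(3+32n\alpha^2)\log(1/\alpha).$$
This proves the claim when $N\ge\alpha^{-6}$.

If $N<\alpha^{-6}$, the claimed bound is less than $6/(64\alpha^2)$. The trace of $B$ is at most the sum of its positive eigenvalues, so $N\le\sqrt n\,\|B\|_{\mathrm F}$. Hence $n\ge N/(1+N\alpha^2)\ge1/(2\alpha^2)$, which suffices. □

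The theorem contains the corresponding statements for rank, even without symmetry. If $B$ has rank $n$, the quadratic form of $(B+B^T)/2$ vanishes on $\ker B$, so this symmetric matrix has at most $n$ positive eigenvalues.

## 6 Nyström approximation

Let $R$ be a bounded positive kernel on $E$. We compare two errors.

- $\varepsilon_m(R)=\inf_{|X|\le m}\sup_xW_X(x)$, where $W_X$ is computed with the kernel $R$ and $\mathcal P=\{0\}$. This is the smallest entrywise error of a Nyström approximation with $m$ landmarks, since the residual is a positive kernel with diagonal $W_X$.
- $a_n(R)=\inf\,\sup_{x,y}\big|R(x,y)-\sum_{i=1}^np_i(x)q_i(y)\big|$, the infimum being taken over bounded functions $p_i,q_i$. This is the best entrywise error at rank $n$.

For matrices, Osinsky's bound, presented and strengthened by M. Ullrich [14, Section 3 and Theorem 7], gives
$$\varepsilon_m(R)\le\frac{(m+1)^2}{m-n+1}\,a_n(R).$$
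This factor is smallest at $m=2n-1$, where it equals $4n$. The optimal factor is the function studied above.

**Theorem 6.1.** *For $m\ge n\ge1$ and every bounded positive kernel $R$,*
$$\varepsilon_m(R)\le V(n,m)\,a_n(R).$$
*No smaller constant is valid, even for positive definite matrices of order $m+1$. Thus the least $m\ge n$ for which $\varepsilon_m(R)\le v\,a_n(R)$ holds for all such $R$ is $m(n,v)$.*

**Proof.** Let $\eta>a_n(R)$, and choose $T(x,y)=\sum p_i(x)q_i(y)$ with $|R-T|\le\eta$. Let $\mathcal P$ be spanned by the $p_i$, and set
$$K(x,y)=\frac1\eta\Big(R(x,y)-\frac{T(x,y)+T(y,x)}2\Big).$$
Then $|K|\le1$, and $\langle\mu,\mu\rangle_R=\eta\langle\mu,\mu\rangle_K$ on $\mathcal M_{\mathcal P}$. So $(E,\mathcal P,K)$ is $n$-admissible. Removing the constraint $\mu\in\mathcal M_{\mathcal P}$ in (2.1) can only decrease the minimum. Hence $\varepsilon_m(R)\le\eta V(n,m)$.

Conversely, let $(A,M)$ be an $(n,m+1,v)$-obstruction, and let $0<v'<v$. Let $\Pi$ be the orthogonal projector on $M^\perp$. Each of the forms $\mu^TA\mu-v'\mu_z^2$ is positive definite on $M$. For $t$ large enough, adding $t\,\mu^T\Pi\mu$ makes all of them positive definite on $\mathbb R^{m+1}$.

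The matrix $R=A+t\Pi$ is then positive definite, and $a_n(R)\le1$. At any omitted point $z$ we have $W_X(z)\ge v'$, so $\varepsilon_m(R)\ge v'$. Proposition 3.1 concludes the proof. □

## 7 Discussion

The construction of [2] extends the structure of the positive case to arbitrary finite-dimensional null spaces. We have shown that it cannot be completed by a comparable guarantee on the number of points. For kernels bounded by $1$ and bounded null spaces, a constant error level $v>2$ costs exponentially many points in $\dim\mathcal P$ in the worst case. For positive kernels, linearly many are enough. These are worst-case statements, and a particular kernel may need far fewer points.

The exact exponent remains open. Our two bounds on $\frac1n\log m(n,v)$ differ asymptotically by at most $\log(e/2)$ for every $v>2$, so their ratio tends to $1$ as $v\to2$. As $v\to\infty$ they behave like $1/(2v^2)$ and $(\log v)/(2v^2)$.

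This factor $\log v$ is the same gap that remains between random constructions and Alon's rank bound [1, 11]. By Lemma 4.1, lowering the order of our upper bound would improve Alon's bound as well. For Gram matrices, exponents sharper than $\varphi$ are known, and we do not improve on them. We do not know whether they too hold under the sole assumption of few positive eigenvalues.
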